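\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\ $\parallel$\medskip}

\begin{document}

\title{Multiple Decision Functions Controlling FWER and FDR
for Independent Tests That Are Not Nested}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepwise multiple testing procedures require rejection regions that grow with
the level, that is, $p$-values. Optimal tests of a composite null hypothesis
need not be nested in this way. This paper constructs multiple decision
functions that control the family-wise error rate (FWER) or the false discovery
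rate (FDR) in finite samples for non-nested tests, provided the tests of each
true null hypothesis are independent of the rest. Under mutual independence, we
compare their power, hypothesis by hypothesis, with that of classical procedures
applied to any independent $p$-values that are at no level more powerful than
the tests. Hochberg's procedure, and hence Holm's, is matched without loss at
every level $q\le 1/7$. Every monotone Bonferroni step-down procedure is matched
once each size $b$ is replaced by $b/(1+4b)$. For three or more hypotheses, no
FDR-controlling rule matches the Benjamini--Hochberg procedure. That procedure
is matched once the rank $k$ in its critical values is lowered by
$\sqrt{k\log k}+O(\sqrt k)$, and the leading term is sharp among rules that make
a discovery whenever a critical value is crossed. A reduction of
$\sqrt{2k\log k}+O(\sqrt k)$ suffices for arbitrary size functions.
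\end{abstract}

\noindent
{\bf Keywords and Phrases:} composite null hypothesis; false discovery rate;
family-wise error rate; missed discovery rate; non-nested tests; size function.

\section{Introduction}

Suppose that $M$ null hypotheses are to be tested together, and that for each of
them a test is available at every level $\alpha$. One usually wishes to bound
either the chance of rejecting some true null hypothesis (the FWER) or the
expected fraction of true null hypotheses among those rejected (the FDR). The
procedures of Holm \cite{Hol79}, Hochberg \cite{Hoc88}, and Benjamini and
Hochberg (BH) \cite{BenHoc95} serve these purposes, as do the classes of multiple
decision functions (MDFs) of Pe\~na, Habiger and Wu \cite{PHW10}. All of them
assume that the tests are {\em nested}: a rejection at one level implies a
rejection at every higher level. This is condition (D2) in \cite{PHW10}.
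Elsewhere it is implicit in the use of $p$-values.

The aim in \cite{PHW10} is to find optimal MDFs, and one suggested step is to
take most powerful tests as components. For a composite null hypothesis this step
can conflict with nesting. On the sample space $\{1,2,3,4\}$, let the null
distributions be $(1,0,2,1)/4$ and $(0,1,1,2)/4$, and let the alternative be
$(2,2,5,0)/9$. The unique most powerful tests at levels $1/4$ and $1/2$ reject
on $\{1,2\}$ and on $\{2,3\}$, so no $p$-value attains both powers. Non-nested
optimal tests occur in mediation analysis \cite{MilCha}. Nesting also has to be
imposed as a side condition on group sequential boundaries \cite{MauBre13} and on
level-dependent betting strategies \cite{FisBarRam}.

There are simple ways around the difficulty, but each has a cost. Single-step
procedures give up the gains of stepwise testing. Taking unions over a geometric
grid of levels produces nested tests, but can multiply the sizes by a constant.
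Finally, one may run BH directly on the numbers of rejections at each level. This
is stated in \cite[Section 5]{MilCha} to control the FDR for non-nested tests,
but in that generality the statement is false (Proposition \ref{prop-direct}).

This leads to the following question. Can non-nested tests be combined, with
error control in finite samples, so as to give the power that the classical
procedures would have {\em if} equally powerful $p$-values existed?

For independent tests, the answer depends on the error rate. It is affirmative
for the Holm and Hochberg procedures at levels $q\le1/7$ (Theorem
\ref{theo-hoc}). For every monotone Bonferroni step-down procedure it is
affirmative up to a second-order change in the sizes (Theorem \ref{theo-down}).
It is negative for BH when $M\ge3$ (Theorem \ref{theo-nomatch}), although the
relative loss can be made to vanish as the number of discoveries grows (Theorems
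\ref{theo-fdr} and \ref{theo-prune}). Theorem \ref{theo-margin} shows that, with
equal weights, the correction in Theorem \ref{theo-fdr} is asymptotically the
smallest one that preserves the step-up guarantee of a discovery.

\section{Mathematical Setting}

Let $(\mathcal X,\mathcal F,\mathcal P)$ be a statistical model and let
$\M=\{1,\ldots,M\}$. Under $\Pr\in\mathcal P$, the true null hypotheses are
indexed by $\M_0$ and the others by $\M_1$. Hypothesis $m$ comes with a family
$\Delta_m=\{\delta_m(\alpha):\alpha\in[0,1]\}$ of $\{0,1\}$-valued statistics,
where $1$ means rejection. {\em No relation between the tests at different levels
is assumed.} The receiver operating characteristic (ROC) function is
$\pi_m(\alpha)=E\,\delta_m(\alpha)$. We assume throughout that every
$\Pr\in\mathcal P$ satisfies the following two conditions.
\begin{itemize}
\item[(T1)] $\pi_m(\alpha)\le\alpha$ for all $m\in\M_0$ and $\alpha\in[0,1]$.
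\item[(T2)] For each $m\in\M_0$, $\Delta_m$ is independent of
$(\Delta_j:j\ne m)$.
\end{itemize}
Condition (T2) is equivalent to (D3) in \cite{PHW10}. It allows any dependence
within $\M_1$. Statements about power will also need
\begin{itemize}
\item[(T3)] $\Delta_1,\ldots,\Delta_M$ are mutually independent.
\end{itemize}
An MDF selects a set of discoveries using the test outcomes and, possibly, an
independent randomizer. If it makes $R$ discoveries, of which $V$ are in $\M_0$,
then its FWER is $\Pr\{V\ge1\}$ and its FDR is $E\{V/\max(R,1)\}$. The target
level is $q\in(0,1)$.

A {\em benchmark} for $\Pr$ is a collection of nested tests
\[
\bar\delta_m(\alpha)=\one\{U_m\le G_m(\alpha)\},\qquad m\in\M,
\]
where the $U_m$ are independent standard uniform variables and the $G_m$ are
nondecreasing functions with $0\le G_m\le\pi_m$. Any independent $p$-values
that are at no level more powerful than the given tests have the law of a
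benchmark. If the $\pi_m$ are nondecreasing, we may also take $G_m=\pi_m$. This
gives ideal $p$-values which, as the example above shows, may not be obtainable
from the data.

We say that an MDF {\em matches} a procedure if, for every $\Pr$ satisfying
(T3), every benchmark and every $m$, the MDF rejects hypothesis $m$ with at least
the probability that the procedure does when applied to the benchmark. In
particular, its missed discovery rate, the expected fraction of $\M_1$ left
unrejected, is then no larger.

Two kinds of procedure will be matched. A {\em critical array} consists of sizes
$a_m(k)\in[0,1]$, $1\le m,k\le M$, that are nondecreasing in $k$. Put $S(0)=0$ and
\begin{equation}\label{eq-K}
S(k)=\sum_{m\in\M}\delta_m(a_m(k)),\qquad
K=\max\{0\le k\le M: S(k)\ge k\}.
\end{equation}
The {\em step-up procedure} rejects those $m$ with $\delta_m(a_m(K))=1$, and
rejects nothing if $K=0$. Hochberg's array is $q/(M-k+1)$ and the BH array is
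$qk/M$. More generally, a {\em size function} $\mathbf A=(A_m)$ consists of
continuous, strictly increasing maps of $[0,1]$ onto itself. The MDF
$\delta^*(q)$ of \cite{PHW10} is the step-up procedure with
$a_m(k)=A_m(\alpha_k)$, where $\sum_mA_m(\alpha_k)=qk$.

A {\em monotone allocation} consists of sizes $b_m(\I)\ge0$, for
$m\in\I\subseteq\M$, with
\begin{equation}\label{eq-alloc}
\sum_{m\in\I}b_m(\I)\le q,\qquad
b_m(\I')\ge b_m(\I)\quad\mbox{if }m\in\I'\subseteq\I .
\end{equation}
Its {\em step-down procedure} starts from $\I=\M$ and repeatedly removes from
$\I$, and rejects, some $m$ with $\delta_m(b_m(\I))=1$, until there is none
\cite{HomBreMau07}. Examples are the weighted Holm and graphical procedures
\cite{Hol79,Bre09}. Another is the MDF $\delta^\dagger(1-e^{-q})$ of
\cite{PHW10}, for which $b_m(\I)=A_m(\alpha_\I)$ with
$\prod_{m\in\I}[1-A_m(\alpha_\I)]=e^{-q}$.

\section{Main Theorems and the Resulting MDFs}

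This section states two theorems on the FWER and two on the FDR. They are proved
in Section \ref{sec-proofs}. The common idea is that the level at which a
hypothesis is tested should be set, entirely or nearly, by the other hypotheses.

For a critical array, define
\begin{equation}\label{eq-Km}
\begin{gathered}
S_{-m}(k)=\sum_{j\ne m}\delta_j(a_j(k)),\qquad
K_m=\max\{1\le k\le M:S_{-m}(k)\ge k-1\},\\
\R=\{m\in\M:\delta_m(a_m(K_m))=1\}.
\end{gathered}
\end{equation}
For nested tests this is the familiar leave-one-out description of the step-up
procedure (cf.\ \cite{BenYek01}). For non-nested tests it is a different MDF.

\begin{theo}\label{theo-hoc}
Let $q\le1/7$ and $a_m(k)=q/(M-k+1)$. Under (T1) and (T2), the MDF that rejects
$\R$ has FWER at most $q$. It matches Hochberg's procedure at level $q$, and it
coincides with that procedure when the tests are nested.
\end{theo}

In words, hypothesis $m$ is tested at level $q/s$, where $s$ is the smallest
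positive integer such that fewer than $s$ of the other tests accept at level
$q/s$. The rule is nonrandomized. It also matches Holm's procedure, whose
discoveries are contained in Hochberg's.

For unequal sizes we use the nested {\em hulls}
\[
\tilde\delta_m(\alpha)=\max\{\delta_m(2^{-i}):i=0,1,\ldots,\ 2^{-i}<2\alpha\},
\qquad \tilde\delta_m(0)=0,
\]
an instance of the standard doubling device \cite{ChrKen06}. A hull may have
almost four times its nominal size, so the hulls will only be used to set levels.
Given a monotone allocation $b$, put
\[
a_m(\I)=\frac{b_m(\I)}{1+4b_m(\I)}.
\]
For each $m$, run the step-down procedure with sizes $a$ on the hulls, never
removing $m$, and let $\I_m$ be the set that remains.

\begin{theo}\label{theo-down}
Under (T1) and (T2), for every monotone allocation $b$, the MDF that rejects
$\{m:\delta_m(a_m(\I_m))=1\}$ satisfies $\mathrm{FWER}\le EV\le q$. It matches the
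step-down procedure with sizes $a=b/(1+4b)$.
\end{theo}

The correction acts on each size separately. A size of order $q/M$, for example,
is reduced by a fraction of order $q/M$.

For the FDR we use a step-up rule with random thresholds. Fix $d\in\{1,2\}$. For
$i\ge1$ and integers $r$, define
\[
\lambda_i=\frac{i^2}{1+\sqrt{2d\log(i+1)}/i},\qquad
h_i(r)=\begin{cases}
0,& r<\lambda_i,\\
(r/\lambda_i)\,[1+h_i(r-d)],& r\ge\lambda_i.
\end{cases}
\]
By induction, $h_i$ is nondecreasing. Let $H_i=h_i(i^2)\ge1$, and put
\[
u_i(r)=\min\Big\{1,\frac{h_i(r)}{H_i}\Big\},\quad
C_{i-1}=\prod_{l\ge i}\frac{H_l}{1+H_l},\quad
\tau_i=\lambda_iC_{i-1},\quad
t_k=\tau_{\lfloor\sqrt k\rfloor}.
\]
None of these numbers depends on $M$ or $q$. The critical array is chosen as
follows.
\begin{itemize}
\item If $d=1$, then $a_m(k)=\min\{1,qw_mt_k\}$, for any weights $w_m\ge0$ that
sum to one.
\item If $d=2$, then $a_m(k)=A_m(\alpha_k)$ with $\sum_mA_m(\alpha_k)=qt_k$, for
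any size function $\mathbf A$.
\end{itemize}
Independently of the data, draw independent integers $B_i$ with distribution
functions $u_i$, so that $\lambda_i\le B_i\le i^2$. Let
\[
J=\max\{1\le i\le\sqrt M:S(i^2)\ge B_i\}.
\]
Reject those $m$ with $\delta_m(a_m(J^2))=1$, and reject nothing if no $i$
qualifies.

\begin{theo}\label{theo-fdr}
Under (T1) and (T2), for $d=1$ and for $d=2$:
\begin{itemize}
\item[(i)] This MDF has FDR at most $q$.
\item[(ii)] It matches the step-up procedure with array $a$. It makes at least
$t_k$ discoveries whenever $S(k)\ge k$.
\item[(iii)] The sequence $t_k$ is nondecreasing and, for an absolute constant
$c_0$,
\[
\max\big\{k/c_0,\ k-\sqrt{dk\log k}-c_0\sqrt k\big\}\le t_k\le k .
\]
\end{itemize}
\end{theo}

The FDR theorem of \cite{PHW10} assumes a balance condition, (A4), which forces
all the $A_m$ to coincide if the model allows every null hypothesis to be true.
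The case $d=2$ needs neither that condition nor nesting.

The last MDF keeps the BH array unchanged. It withholds its discoveries at random
when there are too few of them. This is the pruning step of Fithian and Lei
\cite{FitLei22}, with a common randomizer as in \cite{JinCan23}.

\begin{theo}\label{theo-prune}
Let $a_m(k)=qk/M$ and let $U$ be an independent standard uniform variable. Reject
$\R$ if $|\R|\ge UK$, and otherwise reject nothing. Under (T1) and (T2) this MDF
has FDR at most $q|\M_0|/M$, and it coincides with BH when the tests are nested.

Assume also (T3) and that each $\pi_m$ is nondecreasing. If BH makes $x$ true
discoveries in expectation on the benchmark $G_m=\pi_m$, then this MDF makes at
least
\[
x-c_q\sqrt{(1+x)\log(2+x)}
\]
in expectation, where $c_q$ depends only on $q$.
\end{theo}

\section{Proofs of the Main Theorems}\label{sec-proofs}

The step-up results use the following comparison. Its second part shows that, for
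given ROC functions, nested tests yield the lowest leave-one-out levels.

\begin{lemm}\label{lemm}
Fix a critical array.
\begin{itemize}
\item[(i)] We have $K_m\ge K$, with equality if $m\in\R$. For nested tests, $\R$
is the rejection set of the step-up procedure.
\item[(ii)] Under (T3), for any benchmark, $E\,G_m(a_m(K_m))$ is at least the
probability that the step-up procedure rejects $m$ on that benchmark.
\end{itemize}
Consequently the MDF that rejects $\R$ matches the step-up procedure.
\end{lemm}

\begin{proof}
(i) Since $S_{-m}\ge S-1$, we have $K_m\ge K$. If $m\in\R$, then
$S(K_m)=S_{-m}(K_m)+1\ge K_m$, so $K_m=K$ and the step-up procedure rejects $m$.
For nested tests, a rejection at $a_m(K)$ implies one at $a_m(K_m)$, which gives
the converse.

(ii) Fix $r\le M$ and $j\ne m$, and condition on all families other than
$\Delta_j$. The event
\[
\{K_m<r\}=\{S_{-m}(k)\le k-2\mbox{ for all }k\ge r\}
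\]
is then empty, or certain, or of the form
$\{\delta_j(a_j(k))=0\mbox{ for all }k\in\mathcal L\}$ for a fixed nonempty set
$\mathcal L$. In the last case its probability is at most
$1-\max_{k\in\mathcal L}G_j(a_j(k))$. This is exactly its probability when
$\delta_j$ is replaced by $\bar\delta_j$. Replacing the families one at a time
shows that $K_m$ is stochastically at least as large as its benchmark version
$\bar K_m$. Hence $E\,G_m(a_m(K_m))\ge E\,G_m(a_m(\bar K_m))$. By (i) and
independence, the right side is the benchmark rejection probability.

Finally, (T3) gives $\Pr\{m\in\R\}=E\,\pi_m(a_m(K_m))\ge E\,G_m(a_m(K_m))$.
\end{proof}

\subsection{Of Theorem \ref{theo-hoc}}

\begin{proof}
By Lemma \ref{lemm}, only the FWER bound remains. Let $n=|\M_0|$, which we may
assume is positive, and condition on the families in $\M_1$. By (T2), the null
families remain independent and keep their laws. At level $q/s$, let $f(s)$ be
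the number of acceptances in $\M_1$. Let $V(s)$ and $V_{-m}(s)$ be the numbers of
rejections in $\M_0$ and in $\M_0\setminus\{m\}$. A null hypothesis $m$ is tested
at level $q/s_m$, where
\begin{equation}\label{eq-sm}
s_m=M-K_m+1=\min\{s:V_{-m}(s)\ge n-s+f(s)\}.
\end{equation}
Since $s_m$ is independent of $\Delta_m$, we have
$\Pr\{m\in\R\}\le qE(1/s_m)$. This settles $n=1$, so let $n\ge2$.

\smallskip
{\em Case 1: $f(n)\ge1$.} By (\ref{eq-sm}), (T1) and the union bound,
$\Pr\{s_m=n\}\le q$ and
\[
\Pr\{s_m=n-j\}\le\binom{n-1}{j}\Big(\frac q{n-j}\Big)^j,\qquad 1\le j\le n-1 .
\]
Therefore
\begin{align*}
E\frac1{s_m}
&\le\frac1{n+1}+\sum_{s=1}^n\Big(\frac1s-\frac1{n+1}\Big)\Pr\{s_m=s\}\\
&\le\frac1{n+1}+\frac1{n(n+1)}
\Big[q+\sum_{j=1}^{n-1}(j+1)\binom nj\Big(\frac q{n-j}\Big)^j\Big].
\end{align*}
With $s=n-j\ge1$ we have $\binom nj s^{-j}=\prod_{i=1}^j\frac{s+i}{si}\le j+1$.
The bracket is thus at most
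\[
q+\sum_{j\ge1}(j+1)^2q^j=q+\frac{1+q}{(1-q)^3}-1\le\frac17+\frac{22}{27}<1 .
\]
Hence $E(1/s_m)\le1/n$, and summing over $\M_0$ bounds the FWER by $q$.

\smallskip
{\em Case 2: $f(n)=0$.} Now $s_m\le n$ for all $m\in\M_0$. Let $\mathcal E_s$ be
the event that some $m\in\M_0$ is rejected with $s_m=s$. On this event,
$V(s)\ge n-s+1+f(s)$. With $j=n-s+1$ we have
$\binom nj=\prod_{i=1}^j\frac{s-1+i}{i}\le s^j$, so
\begin{equation}\label{eq-tail}
\Pr(\mathcal E_s)\le\binom nj(q/s)^j\le q^{\,n-s+1}.
\end{equation}
This will be used for $s\le n-2$. For the two remaining levels, put $x=q/n$ and
$y=q/(n-1)$. We claim that
\begin{equation}\label{eq-two}
\Pr(\mathcal E_n\cup\mathcal E_{n-1})\le1-(1-x)^n+
\max\Big\{\binom n2(y-x)^2,\ \binom n3y^3\Big\}.
\end{equation}
If $f(n-1)\ge1$, then $\mathcal E_n\subseteq\{V(n)\ge1\}$ and
$\mathcal E_{n-1}\subseteq\{V(n-1)\ge3\}$, and the claim follows.

Suppose that $f(n-1)=0$. Neither event occurs if no null test rejects at level
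$x$ or $y$. Nor does either occur if exactly one null hypothesis $m$ has
$\delta_m(y)=1$, and that one has $\delta_m(x)=0$. Indeed, $\mathcal E_{n-1}$
requires $V(n-1)\ge2$, and every other null hypothesis $j$ then has
$s_j\le n-1$. Put
\[
c_m=\Pr\{\delta_m(y)=1,\ \delta_m(x)=0\},\qquad c_m'=\min(c_m,y-x).
\]
By (T1), $\Pr\{\delta_m(y)=0\}\ge1-x-c_m'$ and
$\Pr\{\delta_m(x)=\delta_m(y)=0\}\ge1-x-c_m\ge0$. With all indices running over
$\M_0$, it follows that
\begin{align*}
1-\Pr(\mathcal E_n\cup\mathcal E_{n-1})
&\ge\prod_m(1-x-c_m)+\sum_mc_m\prod_{j\ne m}(1-x-c_j')\\
&\ge\prod_m(1-x-c_m')+\sum_mc_m'\prod_{j\ne m}(1-x-c_j').
\end{align*}
The second step is obtained by telescoping the difference of the two full
products. The last line is the probability that $n$ independent uniform variables
$U_m$ all exceed $x$, while at most one lies in its interval $(x,x+c_m']$. That
probability is at least $(1-x)^n-\binom n2(y-x)^2$, which proves (\ref{eq-two}).

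For $n=2$, the right side of (\ref{eq-two}) equals $q$, and there are no other
events $\mathcal E_s$. For $n\ge3$, we have $1-(1-x)^n\le q-q^2/3+q^3/6$, and the
maximum in (\ref{eq-two}) is at most $q^2/12$. Adding (\ref{eq-tail}) for
$s\le n-2$ gives
\[
\mathrm{FWER}\le q-\frac{q^2}4+\frac{q^3}6+\frac{q^3}{1-q}\le q ,
\]
because $q\le1/7$.
\end{proof}

\subsection{Of Theorem \ref{theo-down}}

\begin{proof}
The sizes $a_m(\I)$ again form a monotone allocation. For nested tests, call a
set $\I$ stable if none of its members $j$ rejects at size $a_j(\I)$. By
monotonicity, the step-down procedure never removes a member of a stable set, and
it stops at a stable set. Its final set is therefore the largest stable set. This
set does not depend on the order of removal, and it can only shrink when the
tests are increased pointwise. The same holds when $m$ is never removed, since
that amounts to replacing its tests by zero.

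Let $\I^*$ be the final set when the procedure is run on all the hulls. If
$\tilde\delta_m(a_m(\I_m))=0$, then the run defining $\I_m$ is a complete run, so
$m\in\I_m=\I^*$. For $m\in\M_0$, summing a geometric series gives
$E\tilde\delta_m(\alpha)\le4\alpha$, and $\I_m$ is independent of $\Delta_m$.
Since $a=b(1-4a)$,
\begin{align*}
\Pr\{m\mbox{ is rejected}\}&\le E\,a_m(\I_m)
=E\big[b_m(\I_m)\{1-4a_m(\I_m)\}\big]\\
&\le E\big[b_m(\I_m)\one\{\tilde\delta_m(a_m(\I_m))=0\}\big]
\le E\big[b_m(\I^*)\one\{m\in\I^*\}\big].
\end{align*}
Summing over $\M_0$ and using (\ref{eq-alloc}) gives $EV\le q$.

Now assume (T3). For $\alpha>0$, the hull $\tilde\delta_j(\alpha)$ includes a
test of level at least $\alpha$, so $E\tilde\delta_j(\alpha)\ge G_j(\alpha)$.
(A size of zero is understood to mean that the hypothesis is not tested.) The
hulls are nested and independent. They can therefore be coupled with the
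benchmark so that $\tilde\delta_j\ge\bar\delta_j$ at all the sizes in use. Under
this coupling, $\I_m$ is contained in its benchmark version $\bar\I_m$, and so
\[
\Pr\{m\mbox{ is rejected}\}=E\,\pi_m(a_m(\I_m))\ge E\,G_m(a_m(\bar\I_m)).
\]
By removing the other hypotheses first, we see that the step-down procedure
rejects $m$ on the benchmark exactly when $\bar\delta_m(a_m(\bar\I_m))=1$. The
right side is the probability of this event.
\end{proof}

\subsection{Of Theorem \ref{theo-fdr}}

\begin{proof}
We begin with (iii). Put $k=i^2$, $x=k-\lambda_i$ and $n=\lfloor x/d\rfloor+1$.
Unrolling the recursion gives
\[
H_i=\sum_{j=1}^n\ \prod_{l=0}^{j-1}\frac{k-ld}{\lambda_i}.
\]
As $\log z\ge1-1/z$, the logarithm of the $j$th product is at least
\[
\sum_{l=0}^{j-1}\frac{x-ld}{k}\ge\frac{x^2-(x-jd)_+^2}{2dk}.
\]
By the choice of $\lambda_i$, we have $x^2/(2dk)=\log(i+1)-o(1)$, and $n\ge i$ for
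large $i$. For the last $i$ values of $j$, we have $(x-jd)_+\le di$, so
$(x-jd)_+^2/(2dk)\le1$. Thus $H_i\ge e^{-2}i^2$ for large $i$. It follows that
$C_0>0$ and
\[
C_{i-1}\ge1-\sum_{l\ge i}1/H_l=1-O(1/i).
\]
Since $\lambda_i\ge i^2-i\sqrt{2d\log(i+1)}$, we obtain
$\tau_i\ge i^2-i\sqrt{2d\log(i+1)}-O(i)$. Both $\lambda_i/i^2$ and $C_{i-1}$ are
positive, increasing and at most one. For a general $k$ and
$i=\lfloor\sqrt k\rfloor$, we have $i^2\ge\max(k/4,k-2\sqrt k)$ and
$2\log(i+1)\le\log(4k)$. These facts give (iii).

For (i), we first show that for all integers $r\ge1$,
\begin{equation}\label{eq-key}
\frac{\tau_iu_i(r)}r\le C_{i-1}\Big[\frac1{H_i}+u_i(r-d)\Big]
=C_i-C_{i-1}[1-u_i(r-d)].
\end{equation}
The equality follows from the definition of $C_i$. If $r-d\le i^2$, then
$u_i(r-d)=h_i(r-d)/H_i$, and the inequality follows from
$\lambda_ih_i(r)/r\le1+h_i(r-d)$. Otherwise $u_i(r-d)=1$, and it follows from
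$\lambda_i\le r$.

Let $L=\lfloor\sqrt M\rfloor$ and $N_{mi}=S_{-m}(i^2)$. We average over the
$B_i$, use $S(l^2)\ge N_{ml}$, and then apply (T1) and (T2). This yields
\begin{align}
\mathrm{FDR}
&=\sum_{m\in\M_0}\sum_{i=1}^LE\Big[\delta_m(a_m(i^2))\,
\frac{u_i(N_{mi}+1)}{N_{mi}+1}\prod_{l=i+1}^L\{1-u_l(S(l^2))\}\Big]\nonumber\\
&\le\sum_{m\in\M_0}\sum_{i=1}^La_m(i^2)\,
E\Big[\frac{u_i(N_{mi}+1)}{N_{mi}+1}\prod_{l=i+1}^L\{1-u_l(N_{ml})\}\Big].
\label{eq-fdr}
\end{align}
Set $s_{mi}=N_{mi}$ if $d=1$, and $s_{mi}=S(i^2)-1$ if $d=2$. In both cases
\[
N_{mi}+1-d\le s_{mi}\le N_{mi}.
\]
Define $W_{mi}=C_i\prod_{l=i+1}^L\{1-u_l(s_{ml})\}$, so that
$0\le W_{m0}\le\cdots\le W_{mL}\le1$. By (\ref{eq-key}) and the monotonicity of
the $u_l$, the random variable in (\ref{eq-fdr}) is at most
$(W_{mi}-W_{m,i-1})/\tau_i$. Hence
\[
\mathrm{FDR}\le\sum_{m\in\M_0}\sum_{i=1}^L\frac{a_m(i^2)}{\tau_i}\,
E(W_{mi}-W_{m,i-1}).
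\]
If $d=1$, the coefficient is at most $qw_m$ and the sum over $i$ telescopes. If
$d=2$, then $W_{mi}$ does not depend on $m$. The coefficients sum over $m$ to at
most $q$, and the sum over $i$ again telescopes. This proves (i).

For (ii), let $J_m=\max\{i\le L:N_{mi}+1\ge B_i\}$, which exists because $B_1=1$.
As in Lemma \ref{lemm}(i), if $\delta_m(a_m(J_m^2))=1$, then $J=J_m$ and $m$ is
rejected. The array depends on $k$ only through $\lfloor\sqrt k\rfloor$, and
$B_i\le i^2$. Thus $J_m\ge\lfloor\sqrt{K_m}\rfloor$ and
$a_m(J_m^2)\ge a_m(K_m)$. Under (T3), therefore,
\[
\Pr\{m\mbox{ is rejected}\}\ge E\,\pi_m(a_m(J_m^2))\ge E\,G_m(a_m(K_m)),
\]
and Lemma \ref{lemm}(ii) applies. Similarly, $S(k)\ge k$ implies
$J\ge\lfloor\sqrt k\rfloor$, and then $S(J^2)\ge B_J\ge\lambda_J\ge t_k$.
\end{proof}

\subsection{Of Theorem \ref{theo-prune}}

\begin{proof}
A nonempty $\R$ is reported with probability $\min(1,|\R|/K)$, and $K_m=K$ for
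$m\in\R$. Hence
\[
\mathrm{FDR}\le\sum_{m\in\M_0}E\,\frac{\delta_m(qK_m/M)}{K_m}
\le\frac{q|\M_0|}M .
\]
For nested tests, $\R$ is the BH set and $|\R|\ge K$, so it is always reported.

For the power bound, let $\mu(k)=ES(k)$ and $\sigma=ES(K)\ge EK$. We may assume
$\sigma>0$, since otherwise $\R$ is empty and $x=0$ by Lemma \ref{lemm}. Given
the data, the expected number of withheld discoveries is at most
$(K-|\R|)_+\le S(K)-|\R|$. Since $K_m\ge K$ and the $\pi_m$ are nondecreasing,
\[
E|\R|=\sum_mE\,\pi_m(qK_m/M)\ge E\mu(K).
\]
The expected number withheld is therefore at most $\sigma-E\mu(K)$.

We bound this selection bias by an entropy argument, as in \cite{RusZou16}. For
$\theta>0$, (T3) gives $E\exp\{\theta S(k)-(e^\theta-1)\mu(k)\}\le1$ for each $k$.
The numbers $p_k=\sigma^k/(1+\sigma)^{k+1}$, $k\ge0$, sum to one, so
\[
E\big[p_K\exp\{\theta S(K)-(e^\theta-1)\mu(K)\}\big]\le1 .
\]
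By Jensen's inequality,
\[
\theta\sigma-(e^\theta-1)E\mu(K)\le E\log(1/p_K)\le\ell,
\qquad \ell=1+\log(1+\sigma).
\]
Using $1-\theta/2\le\theta/(e^\theta-1)\le1$, we get
$\sigma-E\mu(K)\le\theta\sigma/2+\ell/\theta$. The minimum of the right side over
$\theta$ is $\beta=\sqrt{2\sigma\ell}$.

Let $y=E|\R\cap\M_1|$, so that $y\ge x$ by Lemma \ref{lemm}. Splitting $\mu$ over
$\M_1$ and $\M_0$ gives $\sigma-\beta\le E\mu(K)\le y+q\sigma$. Since
$\beta=o(\sigma)$ as $\sigma\to\infty$, the ratio $\sigma/(1+y)$ is bounded in
terms of $q$. The expected number of true discoveries is thus at least
\[
y-\beta\ge y-c_q\sqrt{(1+y)\log(2+y)}.
\]
The last expression increases with $y$ once it is positive, which completes the
proof.
\end{proof}

\section{Limits on FDR Control without Nesting}

This section shows that the FDR theorems cannot be made lossless. A {\em rule} is
a possibly randomized map from test outcomes to sets of discoveries. Call it {\em
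valid} if its FDR is at most $q$ for all $\M_0$ and all mutually independent
families that satisfy (T1) and have nondecreasing ROC functions. The MDFs of
Theorems \ref{theo-fdr} and \ref{theo-prune} are valid rules.

Two of the proofs use the following construction. Given levels
$0<\alpha_1<\cdots<\alpha_L$ and a label $Z\in\{0,\ldots,L\}$, the {\em label
tests} are $\delta(\alpha)=\one\{Z=j\}$, where $j$ is the largest index with
$\alpha_j\le\alpha$, and $\delta(\alpha)=0$ for $\alpha<\alpha_1$. If
$\Pr\{Z=j\}=\alpha_j$ for $j\ge1$, these tests satisfy (T1) and have a
nondecreasing ROC function.

\begin{prop}\label{prop-direct}
For each $n\ge1$ there are mutually independent families, satisfying (T1) and
having nondecreasing ROC functions, on which the step-up procedure (\ref{eq-K})
with the BH array has
\[
\liminf_{M\to\infty}\mathrm{FDR}\ge\frac{1-e^{-qn(n+1)/2}}{n}.
\]
\end{prop}

\begin{proof}
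Take $n-1$ false null hypotheses with
$\delta_m(\alpha)=\one\{\alpha\ge q(m+1)/M\}$, $m=1,\ldots,n-1$. They contribute
$\min(k,n)-1$ to $S(k)$ for $k\ge1$. Give the true null hypotheses independent
label tests with $\Pr\{Z=j\}=\alpha_j=qj/M$, $1\le j\le n$. If some label is
nonzero, then $K\ge1$. At least one true and at most $n-1$ false null hypotheses
are then rejected, so $V/R\ge1/n$. The probability that some label is nonzero
tends to $1-e^{-qn(n+1)/2}$.
\end{proof}

For $q=0.05$ and $n=6$ the bound exceeds $0.108$. With
$n=\lceil\sqrt{2/q}\,\rceil$ it is of order $\sqrt q$, so no bound of the form
$Cq$ holds. The proposition concerns general non-nested tests. It does not
determine the FDR for the particular tests of \cite{MilCha}.

\begin{theo}\label{theo-nomatch}
For every $M\ge3$ and $q\in(0,1)$, no valid rule matches BH at level $q$ over all
independent families with nondecreasing ROC functions.
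\end{theo}

\begin{proof}
Suppose that such a rule exists. Consider the nested paths
$D_k(\alpha)=\one\{\alpha\ge qk/M\}$, $1\le k\le M$, and $D_\infty\equiv0$,
together with the non-nested path $Y=D_2-D_3$. Let $\xi$ be the uniform law on
$\{Y,D_3\}$. Its ROC function is $D_2/2$, and the benchmark with this ROC
function is uniform on $\{D_2,D_\infty\}$.

Given $M$ paths, let $r$ be the probability that the rule makes a discovery. For
nested paths, let $r_0$ be the indicator that BH makes one. Applying the matching
property to point masses gives $r\ge r_0$ on nested paths. For any nested
$T=(T_2,\ldots,T_M)$, we also have
\begin{equation}\label{eq-swap}
r(Y,T)+r(D_3,T)\ge r_0(D_2,T)+r_0(D_\infty,T).
\end{equation}
To see this, let the first path have law $\xi$. Every BH discovery at
$(D_\infty,T)$ is also one at $(D_2,T)$. So some hypothesis has benchmark
rejection probability equal to half the right side, and matching gives
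(\ref{eq-swap}).

Take $T^*=(D_3,D_2,D_\infty,\ldots,D_\infty)$. The right side of (\ref{eq-swap})
is then $1$, and $r(D_3,T^*)\ge r_0(D_3,T^*)=1$. The slack in (\ref{eq-swap}) at
$T^*$ is therefore $r(Y,T^*)$.

Let $\nu$ put mass $q/M$ on each of $D_1,\ldots,D_M$ and mass $1-q$ on
$D_\infty$. With $\epsilon=\min(q/M,1-q)$, obtain $\nu'$ from $\nu$ by moving
mass $\epsilon$ from $D_2$ to $Y$ and mass $\epsilon$ from $D_\infty$ to $D_3$.
The two laws have the same ROC function, which satisfies (T1). By Simes' identity
\cite{Sim86}, BH makes a discovery with probability exactly $q$ on independent
uniform $p$-values, and hence under $\nu^M$. Let all null hypotheses be true,
with joint law $\nu'\otimes\nu^{M-1}$. Then
\[
q\ge\mathrm{FDR}=Er\ge q+\epsilon\,\nu^{M-1}(T^*)\,r(Y,T^*).
\]
Thus $r(Y,D_3,D_2,D_\infty,\ldots)=0$. Exchanging the roles of the first two
hypotheses gives $r(D_3,Y,D_2,D_\infty,\ldots)=0$.

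Finally, let all null hypotheses be false. Let the first two paths be independent
with law $\xi$, the third be $D_2$, and the rest be $D_\infty$. The rule rejects
the third hypothesis with probability at most $1/2$. On the benchmark, BH rejects
it whenever one of the first two paths is $D_2$, which has probability $3/4$.
This contradicts matching.
\end{proof}

A step-up procedure makes a discovery whenever $S(k)\ge k$ for some $k\ge1$, and
so does the MDF of Theorem \ref{theo-fdr}. The next result shows that, for equal
weights, no valid rule with this property improves the leading term
$\sqrt{k\log k}$.

\begin{theo}\label{theo-margin}
Let $q\in(0,1)$ and let $0<t_k\le k$ be any sequence. Suppose that for every $M$
there is a valid rule that makes at least one discovery whenever
$\sum_m\delta_m(qt_k/M)\ge k$ for some $1\le k\le M$. Then
\[
\limsup_{k\to\infty}\frac{k-t_k}{\sqrt{k\log k}}\ge1 .
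\]
\end{theo}

\begin{proof}
Otherwise there is $c\in(0,1)$ with $t_k\ge k-c\sqrt{k\log k}$ for all large $k$.
For large $n$, put
\[
g=\lceil\sqrt{2n\log(2n)}\,\rceil,\qquad L=\lfloor n/g\rfloor,\qquad
k_j=n+jg\quad(1\le j\le L).
\]
Then $k_j\le2n$ and $t_{k_{j+1}}>k_j\ge t_{k_j}$, so the levels
$\alpha_j=qt_{k_j}/M$ are strictly increasing. We use label tests at these levels,
with $M$ large.

Let each null hypothesis be false with probability $1/n$, independently, as in
the two-groups model \cite{Efr08}. For $j\ge1$, the label $j$ has probability
$qt_{k_j}/M$ under a true null hypothesis and $\gamma t_{k_j}/M$ under a false
one. Here $\gamma=n-2-(n-1)q$, which is at least $q$ for large $n$. The marginal
probability of label $j$ is $\mu_j/M$, where $\mu_j=(1-2/n)t_{k_j}$.

Given all the labels, a hypothesis with a nonzero label is a true null with
probability $q(n-1)/(n-2)$. For a zero label this probability is at least
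$1-1/n$, which is no smaller. The FDR averaged over the configurations is
therefore at least $\Pr\{R\ge1\}\,q(n-1)/(n-2)$. Since the rule is valid for each
configuration,
\begin{equation}\label{eq-empty}
\Pr\{R=0\}\ge1/(n-1).
\end{equation}

On the other hand, $R=0$ requires that each label $j$ occur fewer than $k_j$
times. As $M\to\infty$, the label counts converge in law to independent Poisson
variables $N_j$ with means $\mu_j$. For integers $r\ge\mu_j$, Stirling's
inequality gives
\[
\Pr\{N_j=r\}\ge\frac1{e\sqrt r}\exp\Big\{-\frac{(r-\mu_j)^2}{2\mu_j}\Big\}.
\]
Summing over $k_j\le r\le k_j+\sqrt{k_j}$ yields
$\Pr\{N_j\ge k_j\}\ge n^{-c^2/2-o(1)}$, uniformly in $j$. As $L=n^{1/2-o(1)}$,
\[
\limsup_{M\to\infty}\Pr\{R=0\}\le\exp\{-n^{(1-c^2)/2-o(1)}\}.
\]
For large $n$ this contradicts (\ref{eq-empty}).
\end{proof}

\section{Towards Optimal MDFs for Composite Hypotheses}

The program of \cite{PHW10,PHW11} is to choose the most powerful components,
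optimize the sizes against their ROC functions, and pass to a stepwise MDF. For
independent tests, the results above allow this program to be followed when the
null hypotheses are composite. Each test may be optimized separately at each
level. The sizes may then be designed as if $p$-values with the resulting ROC
functions existed, provided those functions are nondecreasing. With the sizes
specified in Theorems \ref{theo-hoc}--\ref{theo-fdr}, the power computed in this
way is a lower bound for the actual power. Error control does not depend on the
assumed ROC functions being correct.

Some questions remain open. We do not know whether the correction in Theorem
\ref{theo-down} is needed for general allocations, and the bound $1/7$ in Theorem
\ref{theo-hoc} has not been optimized. Theorem \ref{theo-margin} concerns the
guarantee of a discovery, so a smaller reduction might suffice for matching
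alone. For general size functions, a factor $\sqrt2$ separates its bound from
that of Theorem \ref{theo-fdr}.

Independence cannot simply be dropped, although Holm's procedure for nested tests
does not need it. Let $M=2$ and $\M_0=\{1\}$. Let $\delta_1(q)$ and
$\delta_1(q/2)$ have exact sizes and disjoint rejection regions, and let
$\delta_2(q)=\delta_1(q)$. The MDF of Theorem \ref{theo-hoc} then has FWER $3q/2$.

We end with related work. The closest treatment of non-nested tests known to us
is that of Miles and Chambaz \cite{MilCha}. Online procedures such as
$\alpha$-investing \cite{FosSti08} consult each hypothesis at one level only, so
they can be run without nesting, but they depend on an ordering of the
hypotheses. For nested tests with general size functions, finite-sample FDR
corrections are given in \cite{RoqWie09,DohDurRoq18}, and the form $b/(1+4b)$ is
modeled on their odds-type adjustments. Barber and Samworth \cite{BarSam25} show
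that, under independence, the uncorrected procedure has FDR at most $1.93q$, and
that for compound $p$-values it can reach $7q/6$. Proposition \ref{prop-direct}
shows that a constant-factor bound of this kind requires nesting. Using random
thresholds to limit the influence of one observation is the idea behind the
sparse vector technique of differential privacy \cite{DwoRot14}. In Theorem
\ref{theo-fdr} the law of the thresholds is instead derived from the FDR
inequality (\ref{eq-key}).

\end{document}
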